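# The $n^{1/6}$ threshold for turning points of the Leontief interior-point path on zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that the interior-point homotopy of Dang, Ye and Zhu for Leontief economies can turn exponentially often even when the economy encodes a zero-sum game, that is, a linear program. A game with $n$ strategies in total and payoffs in $[-1,1]$ is encoded after a constant $M>1$ has been added to all payoffs. This constant has no effect on the equilibria, but we prove that it governs the path. If $M$ exceeds a constant multiple of $n^{1/6}$, the unperturbed path has no turning point. If $M$ is below a smaller multiple, there are games whose path has $2^{\Omega(\sqrt n/M^3)}$ turning points for almost every sufficiently small perturbation. We also prove that approximating the prices at a prescribed intermediate level, to a small constant relative error, is PPAD-hard, even if $M\ge n^\gamma$ for a fixed $\gamma<1/6$. Finally, for $M$ above an absolute constant, the exponent $\sqrt n/M^3$ is optimal up to a logarithmic factor for the number of well-separated solutions at one level.

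## 1 Introduction

In a pairing Leontief economy, each of $n$ traders owns one unit of a good, and trader $i$ consumes goods in the proportions given by row $i$ of a nonnegative matrix $A$. To find an equilibrium, Dang, Ye and Zhu [3] follow the solutions of

$$
\begin{array}{rcl}
UAp&=&tp,\\
Yp&=&(1-t)e,\\
A^Tu+y&=&e+t(1-t)\alpha,\\
u,\ y,\ p&\ge&0.
\end{array}\tag{1}
$$

Here $u$, $y$ and $p$ are utilities, slacks and prices, $U$ and $Y$ are the diagonal matrices of $u$ and $y$, $e$ is the all-ones vector, and $\alpha$ is a perturbation. Suppose that $A$ has no zero row. They prove that, for almost all sufficiently small $\alpha$, a regular continuously differentiable path of solutions leads from the unique solution at $t=0$ to level $t=1$ [3, Theorems 5 and 6]. This is the *primary path*. A *turning point* is a solution at which the Jacobian of (1) with respect to $(u,y,p)$ is singular.

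Their paper contrasts the primary path, on which $t$ may retrogress, with the central path of linear programming, on which the parameter is monotone. We ask whether the contrast disappears when the input is itself a linear program.

Let $G\in[-1,1]^{m\times k}$ be the payoff matrix of a zero-sum game, and let $n=m+k$. The encoding of games used in [3], due to Codenotti et al. [2], needs positive payoffs. One therefore chooses a *shift* $M>1$ and sets

$$
R=Mee^T+G,\qquad C=Mee^T-G,\qquad A^T=\begin{pmatrix}0&C\\R^T&0\end{pmatrix}.\tag{2}
$$

We prove the following about these economies.

- For every $M>1$ and $d\ge1$, some game with $n=O(d^2M^6)$ has at least $3^d-1$ turning points on its primary path, for almost all small $\alpha$ (Theorem 2).
- For $\alpha=0$, it is PPAD-hard to approximate the prices of any solution at a given level $t$, to a small constant relative error. This holds even if $M\ge n^\gamma$ with $\gamma<1/6$ fixed, and even if an equilibrium of the game is supplied (Theorem 3).
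- If $M$ is at least a suitable constant times $n^{1/6}$ and $\alpha=0$, then no game has a turning point (Theorem 4).
- For $\alpha=0$ and $M$ between a large constant and the threshold, the largest number of well-separated solutions at one level is $\exp(\sqrt n/M^3)$, up to a factor $O(\log n)$ in the exponent (Theorem 5 and Corollary 2).

The closest earlier work is that of Goldberg, Papadimitriou and Savani [7]. They obtain PSPACE-completeness and exponentially many reversals of the parameter for the linear homotopy on Brouwer functions and for linear tracing in general games. Savani and von Stengel [9] construct general-sum games with exponentially long Lemke–Howson paths. Neither work treats (1), and their hard games are not required to be zero-sum. For linear programs, Deza, Nematollahi and Terlaky [6] and Allamigeon et al. [1] construct central paths with exponentially many bends. Those paths still have one point at each level, and that point solves a convex program. We know of no earlier lower bound for (1) on zero-sum games, nor of a threshold in the shift.

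We borrow three devices. Repeating constraints in order to move a barrier path is the method of [6]. Simulating gates by equilibrium conditions is standard since [4]. Composing a zigzag map with itself is the usual horseshoe construction of one-dimensional dynamics.

## 2 Characterization of the homotopy for a zero-sum game

Let $\mathcal S(t)$ be the solution set of (1)–(2) at level $t$ with $\alpha=0$. The traders form two blocks, the $n_1=m$ rows and the $n_2=k$ columns. For a block $I\in\{1,2\}$, we write $\bar I$ for the other block and $\sum_I$ for summation over block $I$. Products and quotients of vectors are entrywise. A pair such as $(\mu_1,\mu_2)$ also denotes the vector that is constant on each block. All constants in $O(\cdot)$ are absolute.

Define the skew-symmetric matrix
$$
B=\frac1M\begin{pmatrix}0&G\\-G^T&0\end{pmatrix}.
$$
Then $a_{ij}=M(1+B_{ij})$ when $i$ and $j$ lie in different blocks. For $0<t<1$, put
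$$
P_I=\frac{n_I+tn_{\bar I}}{1+t},\qquad \mu_I=\frac{1-t}{tP_{\bar I}},
$$
and rescale the variables of block $I$ by
$$
q=\frac{p}{P_I},\qquad v=\frac{MP_{\bar I}}{tP_I}\,u,\qquad s=\frac{P_I}{tP_{\bar I}}\,y .
$$
We call $q$ the *normalized prices*.

**Lemma 1** *For $0<t<1$, every solution in $\mathcal S(t)$ has $q,v,s>0$ and satisfies*
$$
\textstyle\sum_I q=1,\qquad q=cv,\qquad qs=\mu,\qquad s=\theta+Bv,\tag{3}
$$
*where $c=e+Bq$ and $\theta_I=1+n_I\mu_I-\sum_{\bar I}v$. Every kernel vector of the Jacobian with respect to $(u,y,p)$ satisfies the linearization of (3).*

**Proof** Multiply the third equation of (1) by $p$, sum over block $I$, and use the first two equations. The result is
$$
\textstyle\sum_Ip=(1-t)n_I+t\sum_{\bar I}p,\qquad I=1,2.
$$
This nonsingular linear system gives $\sum_Ip=P_I$. With these totals, the three equations of (1) become the last three equations of (3), and positivity follows. Differentiating the same calculation proves the last claim. ∎

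**Lemma 2** *Let $T\subset[0,1)$ be compact. If $\alpha$ is small enough, every solution of (1) with $t\in T$ is within any prescribed distance of a solution with $\alpha=0$ and $t\in T$. The same holds if $G$ is also perturbed slightly.*

**Proof** The third equation of (1) bounds $u$ and $y$. Multiplying it by $p$ and summing gives $e^Tp=n-t\alpha^Tp$, which bounds $p$. Every limit of solutions, as the perturbations tend to zero, solves the unperturbed system. ∎

In particular, $\mathcal S(t)$ is nonempty for every $t<1$, since primary paths meet every such level.

## 3 Connection to threshold networks

We show that, in a certain range of $t$, the solutions for a zero-sum game can simulate a circuit with feedback.

**Definition 1** A *network* with $d$ gates is a list of affine forms $L_1,\dots,L_d$ in variables $x_0,x_1,\dots,x_d$. We require that the absolute values of the coefficients of each form, including the constant, sum to at most $20$. We require the same of the coefficients of each variable over all forms. A point $x\in[-1,1]^{d+1}$ is a *$\tau$-state* if, for $l=1,\dots,d$,
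$$
L_l(x)\ge\tau\ \Rightarrow\ x_l\ge1-\tau,\qquad\quad L_l(x)\le-\tau\ \Rightarrow\ x_l\le-1+\tau .
$$

A point of the cube within $10^{-4}$ of a $10^{-3}$-state, in every coordinate, is a $10^{-2}$-state.

Fix a network and a shift $M>1$. Let $\eta>0$ be a sufficiently small absolute rational constant. The constants implied in the proof of Theorem 1 do not depend on $\eta$. Let $D$ be the power of two in $[d/\eta,2d/\eta)$, and put
$$
\delta=\min\{\eta,\ 1/(3M)\},\qquad \varepsilon=\eta\delta^3 .
$$

**The columns.** There are $D$ groups of columns.

- Each gate $l=1,\dots,d$ has a group with two columns, $(l,+)$ and $(l,-)$.
- Each gate also has two *reference* groups, one with only a $+$ column and one with only a $-$ column.
- The other $D-3d$ groups are *idle* and have both columns.

For a vector $w$ indexed by columns, put $w_l^\pm=w_{l,+}\pm w_{l,-}$, counting a missing entry as zero. If $\rho$ denotes the normalized column prices, the *value* of group $l$ is $x_l=\rho_l^-/\rho_l^+$. Reference groups have values $1$ and $-1$.

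**The weights.** Define a $D\times D$ matrix $W$ that is zero outside the gate rows. Row $l$ holds the coefficients of $x_1,\dots,x_d$ in $L_l$ at the gate groups, and the coefficient of $x_0$ at one fixed idle group. At the two reference groups of gate $l$, choose entries whose difference is the constant term of $L_l$ and whose sum makes the row sum zero.

Then $We=0$, and all absolute row and column sums of $W$ are at most $40$. If $x\in\mathbb R^D$ is the vector of values, $(Wx)_l$ is $L_l$ evaluated with an idle value in place of $x_0$.

**The rows.** List the $D-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $D$, their negatives, and two zero vectors. A uniformly chosen member $\zeta$ of this list is symmetrically distributed and satisfies
$$
e^T\zeta=0,\qquad \mathbb E\,\zeta\zeta^T=\Pi,
$$
where $\Pi$ is the orthogonal projection onto $e^\perp$.

A row of the game has a type $(\sigma,\zeta)$ with $\sigma=\pm1$. For each member $\zeta$ of the list, take $\lceil D/(\eta^2\delta^6)\rceil$ rows with $\sigma=-1$ and twice as many with $\sigma=1$. Set
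$$
\Gamma_{(\sigma,\zeta),(l,\pm)}=\zeta_l\pm\sigma\bigl(1+\varepsilon(W\zeta)_l\bigr),\qquad G=M\delta\,\Gamma .\tag{4}
$$
The entries of $\Gamma$ lie in $(-3,3)$, so those of $G$ lie in $(-1,1)$. We have $k\le2D$ and $m\ge D^2/(\eta^2\delta^6)$. Once $\eta$ is fixed, $n=O(d^2M^6)$.

The game is trivial to solve. The row player gets payoff zero against every column by choosing $\sigma$ and $\zeta$ uniformly. The column player holds every row to zero by choosing a uniform group and then a uniform column in it.

We measure the level by
$$
\omega=\omega(t)=\frac{m\mu_1}{\delta}=\frac{m(1-t^2)}{\delta\,t\,(k+tm)},
$$
which decreases strictly from $\infty$ to $0$ on $(0,1)$.

**Theorem 1** *For the game (4), let $1/2\le\omega(t)\le1$. At every solution in $\mathcal S(t)$, the point $(\omega/3,x_1,\dots,x_d)$ is a $10^{-3}$-state of the network, and $|D\rho_l^+-1|\le10^{-3}$ for every group $l$.*

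**Proof** Let $\rho$ and $w$ be the column parts of $q$ and $v$. Then $w_j=(1+O(\delta))\rho_j$. On the rows, put $S=s/\delta$ and $\psi=1/(Sc)$, and let $\mathbb E$ denote the average over all rows. Let $\Gamma_j$ be column $j$ of $\Gamma$, and put $f_j=\mathbb E[\psi\Gamma_j]$.

The row prices are $q_i=\omega/(mS_i)$. Hence (3) gives
$$
\mathbb E[1/S]=1/\omega,\qquad f_j=\nu-\frac1{\Lambda\rho_j},\tag{5}
$$
$$
\rho_j=w_j\Bigl(1-\delta\omega f_j-\delta^2\omega\,\mathbb E[\psi\,\Gamma_j\,(\Gamma\rho)]\Bigr),\tag{6}
$$
where $\nu=\theta_2/(\delta\omega)$ and $\Lambda=mP_1/P_2\ge m$. By (4),
$$
f_{l,\pm}=F_l\pm\bigl(F_0+\varepsilon(WF')_l\bigr),\tag{7}
$$
where $F=\mathbb E[\psi\zeta]$ and $F'=\mathbb E[\psi\sigma\zeta]$ are vectors and $F_0=\mathbb E[\psi\sigma]$ is a scalar.

Put $X=e^T\rho^-$ and
$$
a=\Pi w^+,\qquad a_\sigma=a+\sigma\varepsilon W^Tw^-,\qquad b_\sigma=\Pi\rho^++\sigma\varepsilon W^T\rho^- .
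$$
These vectors are orthogonal to $e$. On a row of type $(\sigma,\zeta)$,
$$
\Gamma\rho=\sigma X+\zeta^Tb_\sigma,\qquad S=S_\sigma+\zeta^Ta_\sigma,\qquad c=c_\sigma+\delta\zeta^Tb_\sigma,
$$
where $S_\sigma=\theta_1/\delta+\sigma e^Tw^-$ and $c_\sigma=1+\sigma\delta X$.

By (5), some row has $S\le1$. Two values of $S$ differ by at most $6\|w\|_1$, so $0<S\le8$ on all rows. Jensen's inequality and (5) give $S_\sigma\ge\omega/3$. Also, $\mathbb E\psi=1/\omega+O(\delta)$.

*Step 1: $|X|<0.9$ and $\nu=O(\delta)$.* For $|\xi|\le0.95$, let $\bar\rho(\xi)$ be the probability vector with entry $1/D$ on each reference column, and entries
$$
\frac1{2D}\Bigl(1\pm\frac{\xi D}{D-2d}\Bigr)
$$
on the other groups. All its entries lie in $[1/(100D),1/D]$. Moreover, $\Gamma\bar\rho(\xi)=\sigma\xi+O(\varepsilon)$ and $\Gamma\bar\rho(0)=0$. Since $f_j<\nu$, averaging $f$ against $\bar\rho(\pm0.95)$ gives $0.95|F_0|\le\nu+O(\varepsilon)$.

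Pairing $\zeta$ with $-\zeta$ shows that $\mathbb E[\zeta^Ta_\sigma/S]\le0$. Therefore
$$
\nu=\rho^Tf+k/\Lambda=XF_0+\mathbb E[\psi\,\zeta^Tb_\sigma]+k/\Lambda\le XF_0+O(\delta).
$$
Combining the two bounds,
$$
0.95|F_0|-O(\delta)\le\nu\le XF_0+O(\delta).\tag{8}
$$

Suppose that $|X|\ge0.9$. The values of $S$ at types $(1,\zeta)$ and $(-1,\zeta)$ are positive and differ by $2X+O(\delta)$. So the rows with $\sigma=\operatorname{sign}X$ have $S\ge1.8-O(\delta)$, and they contribute at most $0.38$ to $\mathbb E\psi\ge0.99$. Then $XF_0\le-0.2$, contradicting (8). Thus $|X|<0.9$, and (8) gives $F_0=O(\delta)$ and $\nu=O(\delta)$.

*Step 2: the group totals are nearly equal in mean square.* By (5), (6) and Step 1, $\rho_j-w_j=O(\delta^2w_j+\delta/m)$. Put
$$
h_\sigma=c_\sigma a_\sigma+\delta S_\sigma b_\sigma,\qquad \gamma_\sigma=c_\sigma+\delta S_\sigma=1+O(\delta).
$$
In each of the norms $\ell_1$, $\ell_2$ and $\ell_\infty$, we obtain
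$$
\|a_\sigma-a\|=O(\delta^3\|w\|),\quad \|b_\sigma-a\|=O(\delta^2\|w\|),\quad \|h_\sigma-\gamma_\sigma a\|=O(\delta^3\|w\|).\tag{9}
$$
Let $\chi=\psi(\sigma,\zeta)\,\psi(\sigma,-\zeta)$, so that $\chi\ge1/100$. Direct expansion gives the exact identity
$$
\tfrac12\bigl(\psi(\sigma,\zeta)-\psi(\sigma,-\zeta)\bigr)=-\chi\,\zeta^Th_\sigma.\tag{10}
$$

Let $\bar w=\|w\|_1\,\bar\rho(\xi)$ with $\xi=e^Tw^-/\|w\|_1$, which Step 1 allows. Then
$$
\Gamma(w-\bar w)=\zeta^T\bigl(a+\sigma\varepsilon W^T(w-\bar w)^-\bigr)=\zeta^T(h_\sigma+g_\sigma)/\gamma_\sigma,
$$
where $\|g_\sigma\|=O(\delta^3\|w\|)$ in all three norms. Compute $(w-\bar w)^Tf$ once by (5) and once by (10). This gives
$$
\sum_j\frac{\bar w_j}{\Lambda\rho_j}+\mathbb E\Bigl[\frac{\chi}{\gamma_\sigma}(\zeta^Th_\sigma)(\zeta^Th_\sigma+\zeta^Tg_\sigma)\Bigr]=\sum_j\frac{w_j}{\Lambda\rho_j}=O(\delta^6/D).\tag{11}
$$

The expression in square brackets is at least $(\zeta^Th_\sigma)^2/300-O((\zeta^Tg_\sigma)^2)$. This is immediate if $|\zeta^Th_\sigma|\ge2|\zeta^Tg_\sigma|$. Otherwise, the $\ell_1$ estimates give $\zeta^Th_\sigma=O(\delta^3)$ and $\zeta^Ta_\sigma=O(\delta^3)$. Then $\chi=O(1)$, because $S_\sigma\ge1/6$, and the claim again holds.

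Since $\mathbb E\zeta\zeta^T=\Pi$, it follows from (9) and (11) that
$$
\sum_j\frac{\bar w_j}{\Lambda\rho_j}+\|a\|_2^2=O\bigl(\delta^6/D+\delta^6\|w\|_2^2\bigr).
$$
Now $\|w\|_2^2\le\|w^+\|_2^2\le\|a\|_2^2+2/D$. Hence
$$
\|a\|_2=O(\delta^3/\sqrt D),\qquad \|w\|_2=O(1/\sqrt D),\qquad \sum_j\frac1{\Lambda\rho_j}=O(\delta^6).\tag{12}
$$
As $\bar\rho(0)^Tf=0$, equations (5) and (12) give $\nu=O(\delta^6/D)$ and $\|f\|_1=O(\delta^6)$. At least $D/2$ groups are idle, and each of them has $f_{l,+}-f_{l,-}=2F_0$. Thus $F_0=O(\delta^6/D)$.

*Step 3: estimates for every group.* From now on, error terms for vectors are entrywise. By (9), (12) and Cauchy–Schwarz, every row has
$$
\zeta^Ta_\sigma=O(\delta^3),\qquad \zeta^Tb_\sigma=O(\delta^2),\qquad \zeta^Th_\sigma=O(\delta^3).
$$
Therefore
$$
\chi=(S_\sigma c_\sigma)^{-2}+O\bigl((\zeta^Ta_\sigma)^2+\delta^2(\zeta^Tb_\sigma)^2\bigr),
$$
and the error term has mean $O(\delta^6/D)$. Put $\beta_\sigma=\Pr(\sigma)/(S_\sigma c_\sigma)^2$, where $\Pr(+)=2/3$ and $\Pr(-)=1/3$. Identity (10) gives
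$$
F=-\beta_+h_+-\beta_-h_-+O(\delta^9/D),\qquad F'=-\beta_+h_++\beta_-h_-+O(\delta^9/D).\tag{13}
$$
From $F_0=O(\delta)$ and $\mathbb E\psi=1/\omega+O(\delta)$ we get $\Pr(\sigma)/S_\sigma=1/(2\omega)+O(\delta)$. Thus, up to errors $O(\delta)$,
$$
S_+=\frac{4\omega}3,\quad S_-=\frac{2\omega}3,\quad X=\frac\omega3,\quad \beta_+=\frac3{8\omega^2},\quad\beta_-=\frac3{4\omega^2}.\tag{14}
$$

Since $\|w\|_\infty\ge1/(3D)$, equations (7), (9) and (13) yield
$$
f_{l,\pm}=-(\beta_+\gamma_++\beta_-\gamma_-)\,a_l+O(\delta^3\|w\|_\infty).
$$
The inequality $f_j<\nu$ now shows that $a_l\ge-O(\delta^3\|w\|_\infty)$. If $a_l\ge0$, then group $l$ has a column with $\rho_j\ge1/(3D)$. For that column, (5) gives $f_j=O(\delta^6/D)$, so $a_l=O(\delta^3\|w\|_\infty)$. As $\|w\|_\infty\le\|a\|_\infty+2/D$, we conclude that
$$
a=O(\delta^3/D),\qquad \rho_l^+=(1+O(\delta))/D,\qquad F'=O(\delta^3/D).
$$
This proves the second assertion of the theorem. It also shows that every group has a column with $\rho_j\ge1/(3D)$. By (5) and (7), $F=O(\delta^6/D)$ and $f=O(\delta^6/D)$.

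*Step 4: the leading term of $F'$.* Since $\Gamma\rho=\sigma X+O(\delta^2)$,
$$
\mathbb E[\psi\,\Gamma_{l,\pm}(\Gamma\rho)]=X(F'_l\pm\mathbb E\psi)+O(\delta^2)=\pm X/\omega+O(\delta).
$$
So (6) becomes $\rho_{l,\pm}=w_{l,\pm}\bigl(1\mp\delta^2X+O(\delta^3)\bigr)$. Using $w^-=x/D+O(\delta/D)$ and $\delta\le\eta$, we obtain
$$
b_\sigma=-\frac{\delta^2X}{D}\,\Pi x+O(\delta^3/D),\qquad h_\sigma=a-\frac{\delta^3S_\sigma X}{D}\,\Pi x+O(\eta\delta^3/D).
$$
The bound on $F$ says that $\beta_+h_++\beta_-h_-=O(\delta^6/D)$. Hence (13) and (14) give
$$
F'=\frac{2\beta_+\beta_-}{\beta_++\beta_-}\,(h_--h_+)+O(\delta^6/D)=\frac{\delta^3}{9D}\bigl(\Pi x+O(\eta)\bigr).\tag{15}
$$

*Step 5: the gates.* Let $\varphi(x)=x/(1-x^2)$. In a group with two columns, $1/\rho_{l,-}-1/\rho_{l,+}=4\varphi(x_l)/\rho_l^+$. By (5) and (7),
$$
\varphi(x_l)=\tfrac12\Lambda\rho_l^+\bigl(F_0+\varepsilon(WF')_l\bigr).\tag{16}
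$$
On idle groups $(WF')_l=0$, so the numbers $\varphi(x_l)$ agree up to a factor $1+O(\delta)$. Since $|\varphi|\le\varphi'$, the idle values agree up to $O(\delta)$. The idle groups carry weight $1-O(\eta)$ in $X=\sum_l\rho_l^+x_l$, so each idle value is $\omega/3+O(\eta)$. In particular, $\Lambda F_0/D=O(1)$.

For a gate $l$, substitute (15) in (16) and use $W\Pi=W$:
$$
\varphi(x_l)=O(1)+T_l\bigl(L_l(\omega/3,x_1,\dots,x_d)+O(\eta)\bigr),\qquad T_l=\frac{\Lambda\rho_l^+\eta\delta^6}{18D}\ge\frac1{20\eta}.
$$
If $|L_l|\ge10^{-3}$, then $\varphi(x_l)$ has the sign of $L_l$ and magnitude $\Omega(1/\eta)$. For small $\eta$, this forces $|x_l|\ge1-10^{-3}$. ∎

## 4 Path-following may need exponentially many steps

We now choose a network that forces its input $x_0$ to oscillate. Put $z_0=3-12x_0$. For $l=1,\dots,d$, take three gates with variables $z_l$, $z_l'$, $z_l''$ and respective forms
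$$
z_{l-1}-2z_l'+\tfrac43z_l'',\qquad 2z_l-z_l',\qquad 6z_l-z_l''.\tag{17}
$$
Along a curve of states, an *$l$-sweep* is a closed parameter interval on which $|z_l|\le1/2$, with $z_l=-1/2$ at one end and $z_l=1/2$ at the other.

**Lemma 3** *Every continuous curve of $10^{-2}$-states of (17) from $x_0=1/3$ to $x_0=1/6$ contains $3^d$ disjoint $0$-sweeps. They can be labelled by the words $\kappa\in\{-1,0,1\}^d$ so that, on sweep $\kappa$, we have $|z_l-\kappa_l/3|\le0.14$ for $l=1,\dots,d$.*

**Proof** Let $[\,\cdot\,]$ denote truncation to $[-1,1]$. In a $10^{-2}$-state, $z_l'$ and $z_l''$ are within $0.01$ of $[2z_l]$ and $[6z_l]$. So the first form in (17) is within $0.04$ of $z_{l-1}-Z(z_l)$, where
$$
Z(z)=2[2z]-\tfrac43[6z].
$$
At $-\frac12,-\frac16,\frac16,\frac12$, the function $Z$ takes the values $-\frac23,\frac23,-\frac23,\frac23$. It is affine with slope $\pm4$ on the three pieces between these points, and $|Z|\le2/3$ everywhere.

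Thus $z_{l-1}\ge0.99$ forces $z_l\ge0.99$, and similarly with the signs reversed. Since $z_0$ runs from $-1$ to $1$, the curve contains a $d$-sweep.

On an $l$-sweep with $l\ge1$, the definition of a state gives $|z_{l-1}-Z(z_l)|\le0.05$. For each of the three pieces, there is a subinterval on which $z_l$ stays in that piece and crosses it. On this subinterval $z_{l-1}$ takes values below $-0.6$ and above $0.6$, so it contains an $(l-1)$-sweep. There $|Z(z_l)|\le0.55$, so $z_l$ is within $0.14$ of the midpoint of the piece. The three $(l-1)$-sweeps are therefore disjoint. Descending induction on $l$ finishes the proof. ∎

**Theorem 2** *There is an absolute constant $\epsilon_0>0$ such that, for every $M>1$ and every integer $d\ge1$, there are a zero-sum game with $n=O(d^2M^6)$ and a level $t^*\in(0,1)$ with the following properties.*

*(a) For almost all sufficiently small $\alpha$, the primary path crosses level $t^*$ at least $3^d$ times and has at least $3^d-1$ turning points. The same is true of all sufficiently close games.*

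*(b) The set $\mathcal S(t^*)$ contains at least $2^{d/4}$ solutions whose normalized prices are pairwise at $\ell_1$ distance at least $\epsilon_0$.*

**Proof** Apply Theorem 1 to the network (17), and define $t^*$ by $\omega(t^*)=3/4$. This level corresponds to $z_0=0$.

(a) The primary path has an arc that runs from $\omega=1$ to $\omega=1/2$ and stays between these levels. By Theorem 1 and Lemma 2, the gate values along this arc, with $x_0=\omega/3$, form a curve of $10^{-2}$-states. Each of the $3^d$ sweeps of Lemma 3 crosses level $t^*$. By Rolle's theorem, the derivative of $t$ along the path vanishes between consecutive crossings. At such a point the tangent is a nonzero kernel vector of the Jacobian with respect to $(u,y,p)$.

(b) Let $\alpha\to0$ and take limits of the crossing points along a subsequence. We obtain one solution in $\mathcal S(t^*)$ for each word. If two words differ in position $l$, the corresponding values of $z_l$ differ by at least $0.05$. By Theorem 1, that group contributes at least $0.04/D$ to the distance between the normalized prices.

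By Hoeffding's inequality, at most a fraction $\exp(-2d/9)$ of all words lie within Hamming distance $d/3$ of a given word. A greedy choice therefore gives at least $2^{d/4}$ words at mutual distance at least $d/3$. Since $D=O(d)$, the corresponding solutions are separated by an absolute constant. ∎

Part (a) holds on an open set of games, so the effect is not caused by the degeneracy of repeated rows. The bound also survives inexact path-following. Call $p>0$ an *approximate price vector at level $t$* if some solution in $\mathcal S(t)$ has prices $p^*$ with $|\log(p_i/p_i^*)|\le10^{-4}$ for all $i$. Because
$$
x_l=\tanh\bigl(\tfrac12\log(p_{l,+}/p_{l,-})\bigr),
$$
such a vector determines every gate value to within $10^{-4}$.

**Corollary 1** *For the game of Theorem 2, consider a polygonal curve $(p,t)$ from level $\omega=1$ to level $\omega=1/2$ along which $p$ is always an approximate price vector at level $t$. This curve has at least $3^d$ segments.*

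**Proof** Lemma 3 applies to a subarc that stays between the two levels. Each $0$-sweep meets level $t^*$ on a segment along which $t$ is not constant. Such a segment meets that level only once, and the sweeps are disjoint. ∎

## 5 Intermediate levels are PPAD-hard

One might hope to avoid the oscillations by jumping directly to a prescribed level. We show that this is hard as well, by reduction from Pure-Circuit.

An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Deligkas et al. [5, Theorem 2.1 and Remark 2] prove that this problem is PPAD-complete, even when each node feeds at most four others.

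**Theorem 3** *Given a rational zero-sum game, an equilibrium of it, a rational shift $M$ and a rational $t\in(0,1)$, it is PPAD-hard to compute an approximate price vector at level $t$. This holds for each fixed rational $M>1$. For each fixed $\gamma<1/6$, it also holds for instances with $M\ge n^\gamma$.*

**Proof** Use one network gate for each of the $d$ nodes. The output of a NOR gate with inputs $i,j$ gets the form $-x_i-x_j-1$. The outputs of a PURIFY gate with input $i$ get the forms $x_i-\frac12$ and $x_i+\frac12$.

Given a $10^{-2}$-state, read $x_l\ge0.99$ as $1$, read $x_l\le-0.99$ as $0$, and read all other values as $\bot$. Whenever a rule prescribes an output, its form has the correct sign and magnitude at least $0.49$. One of the two PURIFY forms always has magnitude at least $1/2$. So the assignment solves the instance.

Build the game (4), whose equilibrium was described in Section 3. Take $t=1-3\delta/8$, so that $\omega=3/4+O(\delta)$. By Theorem 1, any approximate price vector at this level yields a $10^{-2}$-state. For fixed $M$, the reduction takes polynomial time. For the last claim, take $M=d^{\,a}$ with a fixed integer $a$. Then $n=O(d^{2+6a})$, and $M\ge n^\gamma$ if $a$ is large enough. ∎

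## 6 A large shift makes the path monotone

Now let $G\in[-1,1]^{m\times k}$ be arbitrary, and fix $0<t<1$. We keep only the notation of Section 2, and put $\delta=1/M$, so that $|B_{ij}|\le\delta$. We assume that $\delta$ is below a small absolute constant.

Uniqueness of the ordinary central path follows from skew-symmetry. The same argument would apply to (3) if $q$ and $v$ were equal. We show that their difference affects it only through a term of order $\delta^3$.

For a solution in $\mathcal S(t)$, write
$$
Bv=\kappa+g,\qquad r=B(q-v),\qquad \Phi=vr,
$$
where $\kappa_I$ is the least entry of $Bv$ on block $I$. Then $s-g$ is constant on each block, and
$$
|\kappa|\le2\delta,\qquad 0\le g\le\min\{s,4\delta\},\qquad |r|\le2\delta^2 .
$$
Introduce the weights $\lambda_I=\min\{\mu_I,1/n_I\}$ and the Euclidean norms
$$
\|f\|^2=\sum_i\lambda_if_i^2,\qquad \|f\|_*=\|f\|\big/\sqrt{\min\{\mu_1,\mu_2\}}.
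$$
They satisfy
$$
\|f\|\le\sqrt2\,\|f\|_\infty,\qquad \|f\|_*\le\sqrt{2n}\,\|f\|_\infty.\tag{18}
$$
For the second bound, note that $\mu_1,\mu_2\ge1/n$ when $t\le1/2$, while $\mu_1$ and $\mu_2$ are within a factor two of each other when $t\ge1/2$.

The harmonic mean of $s$ on block $I$ is $n_I\mu_I$, so $|s_i-n_I\mu_I|\le4\delta$ there. Since $qs=\mu$, it follows that
$$
\lambda\le2q,\qquad gq\le\lambda,\qquad\text{and}\quad q\le2\lambda\ \text{ on blocks with }n_I\mu_I\ge1.\tag{19}
$$

For two solutions, we mark the second by primes and write $\Delta q=q-q'$, and so on. Put
$$
\operatorname{dist}(q,q')=\Bigl(\sum_i\frac{(\Delta q_i)^2}{q_iq_i'}\Bigr)^{1/2}.
$$

**Lemma 4** *There is an absolute constant $M_0$ such that, for $M\ge M_0$, any two solutions in $\mathcal S(t)$ satisfy*
$$
\operatorname{dist}(q,q')=O(\|B\,\Delta\Phi\|_*),\qquad \|\Delta\Phi\|_1=O(\delta^2\|\Delta q\|_1).
$$
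*The same bounds hold, with $q'=q$, when $\Delta$ denotes the derivative along a kernel vector of the Jacobian.*

**Proof** Put $z=B\Delta v$. From (3),
$$
\begin{array}{c}
\Delta s=z+\Delta\theta,\qquad \Delta c=z+\Delta r,\qquad q'\Delta s=-s\Delta q,\\[2pt]
c\,\Delta v=\Delta q-v'\Delta c,\qquad \sum_I\Delta q=0,\qquad \sum_{\bar I}\Delta v=-\Delta\theta_I .
\end{array}\tag{20}
$$
These relations also hold with the two solutions exchanged. Define
$$
E=-\sum\Delta q\,\Delta s=\sum\frac{\mu(\Delta q)^2}{qq'},\qquad N^2=E+\sum(q+q')z^2,\qquad L=N+\|\Delta r\|.
$$

*Step 1: terms weighted by $g$.* By Cauchy–Schwarz and $gq\le\mu$,
$$
\sum g|\Delta q|\le\sqrt E\,\Bigl(\sum gq'\Bigr)^{1/2}=O(\sqrt\delta\,N).
$$
Likewise, $\sum gq\,(|z|+|\Delta r|)=O(\sqrt\delta\,L)$, by (19) and $\sum gq=O(\delta)$. Using $c'\Delta v=\Delta q-v\Delta c$, and then exchanging the solutions, we obtain
$$
\sum(g+g')\bigl(|\Delta q|+|\Delta v|\bigr)=O(\sqrt\delta\,L).\tag{21}
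$$

*Step 2: the multipliers.* By skew-symmetry, (20) and (21),
$$
\sum_Iv'z=-\sum_{\bar I}(\kappa'+g')\Delta v=O\bigl(\delta|\Delta\theta_I|+\sqrt\delta\,L\bigr).
$$
On the other hand,
$$
\Delta\theta_I=\sum_Iq'(\Delta s-z)=-\sum_Ig\,\Delta q-\sum_Iv'z+O(\delta N).
$$
Hence $\Delta\theta_I=O(\sqrt\delta\,L)$.

*Step 3: monotonicity.* Skew-symmetry gives $\sum z\,\Delta v=0$, and so
$$
\sum\Delta v\,\Delta s=-2\Delta\theta_1\Delta\theta_2=O(\delta L^2).
$$
Substitute $\Delta v=\bigl(\Delta q-v'(z+\Delta r)\bigr)/c$ and use $\Delta s=z+\Delta\theta$. This yields
$$
E+\sum q'z^2=O\Bigl(\sum q'|\Delta s||\Delta r|+\sqrt\delta\,L^2\Bigr).\tag{22}
$$
On a block with $n_I\mu_I\ge1$, the sum on the right is $O(L\|\Delta r\|)$, by Cauchy–Schwarz and (19). On any other block, $\lambda=\mu$. Put $\xi=|\Delta q|/\sqrt{qq'}$ there. Then
$$
q'|\Delta s|=\mu\,\xi\sqrt{q'/q}\le\mu(\xi+\xi^2),\tag{23}
$$
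so this block contributes at most $\sqrt E\,\|\Delta r\|+4\delta^2E$.

Add (22) to its counterpart with the solutions exchanged. We get $N^2=O(L\|\Delta r\|+\sqrt\delta\,L^2)$. For small $\delta$, this implies $L=O(\|\Delta r\|)$.

*Step 4: the remainder.* Since $q-v=v\,(Bq)=v\,(Bv)+\Phi$,
$$
\Delta r=B(\kappa\,\Delta v)+B(g\,\Delta v+v'z)+B\,\Delta\Phi .
$$
On block $I$, the first term equals $\kappa_{\bar I}\,z$, so its norm is $O(\delta N)$ by (19). The second term has norm $O(\delta L)$ by (18) and (21). Together with Step 3, this gives $L=O(\|B\Delta\Phi\|)$. The first claim follows, because $\min\{\mu_1,\mu_2\}\operatorname{dist}(q,q')^2\le E$.

For the second claim, $\|\Delta c\|_\infty\le\delta\|\Delta q\|_1$, and hence $\|\Delta v\|_1=O(\|\Delta q\|_1)$. The identity $\Delta(q-v)=(c-e)\Delta v+v'\Delta c$ then gives $\|\Delta r\|_\infty=O(\delta^2\|\Delta q\|_1)$. Now use $\Delta\Phi=r\Delta v+v'\Delta r$.

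For a kernel vector, Lemma 1 gives (20) with the primes removed, and the other identities become the product rule. The proof is unchanged, except that the term $\xi^2$ in (23) is absent. ∎

**Theorem 4** *There is an absolute constant $K$ such that the following holds for every $G\in[-1,1]^{m\times k}$ and every $M\ge Kn^{1/6}$. For $\alpha=0$, system (1) has exactly one solution at each level $t\in[0,1)$, this solution depends smoothly on $t$, and it is never a turning point.*

**Proof** At $t=0$, the only solution is $(0,e,e)$, and the Jacobian there is block triangular and nonsingular. For $0<t<1$, Cauchy–Schwarz, Lemma 4 and (18) give
$$
\|\Delta q\|_1\le\sqrt2\operatorname{dist}(q,q')=O\bigl(\sqrt n\,\delta\,\|\Delta\Phi\|_1\bigr)=O(\sqrt n\,\delta^3)\,\|\Delta q\|_1 .
$$
For large $K$ this forces $\Delta q=0$, and then $\Delta v=\Delta s=0$. So the solution is unique and the Jacobian has trivial kernel. Smoothness follows from the Implicit Function Theorem. ∎

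By Lemma 2, under the same hypothesis and for any $t_1<1$, there is also no turning point with $t\le t_1$ once $\alpha$ is small enough. Theorem 2 with $d=1$ shows that the order $n^{1/6}$ cannot be lowered.

## 7 Optimality of the exponent

Lemma 4 also limits the number of solutions below the threshold. We use Maurey's sampling lemma [8]. It says that, in a Euclidean space, a convex combination of vectors of norm at most $b$ is within $b/\sqrt J$ of an average of $J$ of them, with repetition allowed.

**Theorem 5** *Let $M\ge M_0$, $0<t<1$ and $0<\epsilon\le1$. For every $G\in[-1,1]^{m\times k}$, a subset of $\mathcal S(t)$ whose normalized prices are pairwise at $\ell_1$ distance at least $\epsilon$ has size at most*
$$
\exp\Bigl(O\bigl((1+\sqrt n/M^3)\,\log n\,\log(2/\epsilon)\bigr)\Bigr).
$$

**Proof** Put $\varrho=\sqrt n\,\delta^3$, and let $J$ be a positive integer. Consider a family of solutions whose normalized prices have $\ell_1$ diameter at most $\ell$. Fix one member, with vector $\Phi^0$.

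By Lemma 4 and (18), all the vectors $B(\Phi-\Phi^0)$ lie in the convex hull of $2n$ fixed multiples of columns of $B$, each of $*$-norm $O(\varrho\ell)$. Classify the members of the family by three pieces of data:

1. an average of $J$ of these $2n$ vectors that is within $O(\varrho\ell/\sqrt J)$ of $B(\Phi-\Phi^0)$;
2. the set $T=\{i:q_i>1/J\}$, which has at most $2J$ elements;
3. for each $i\in T$, which of $8J$ intervals of length $\ell/(8J)$, covering the range of $q_i$ over the family, contains $q_i$.

There are at most $(2n)^J(n+1)^{2J}(8J)^{2J}$ classes. By Lemma 4, two members of one class satisfy $\operatorname{dist}(q,q')=O(\varrho\ell/\sqrt J)$. Hence
$$
\|\Delta q\|_1\le\frac\ell4+\operatorname{dist}(q,q')\Bigl(\sum_{i\notin T}q_iq_i'\Bigr)^{1/2}\le\frac\ell4+O\Bigl(\frac{\varrho\ell}{J}\Bigr).
$$
For a suitable $J=O(1+\varrho)$, this is at most $\ell/2$. So the family splits into $\exp(O((1+\varrho)\log n))$ classes of diameter at most $\ell/2$. Start from $\ell=4$ and repeat until $\ell<\epsilon$. ∎

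Taking $d$ to be a small constant times $\sqrt n/M^3$ in Theorem 2, we obtain

**Corollary 2** *There is an absolute constant $K'>0$ with the following property. If $1<M\le K'n^{1/6}$, some zero-sum game with at most $n$ strategies has $2^{\Omega(\sqrt n/M^3)}$ turning points on its primary path, for almost all sufficiently small $\alpha$. If also $M\ge M_0$, let $\mathcal N$ be the largest number of solutions in one set $\mathcal S(t)$ with pairwise $\epsilon_0$-separated normalized prices, over all zero-sum games with payoffs in $[-1,1]$ and at most $n$ strategies. Then*
$$
\Omega\bigl(\sqrt n/M^3\bigr)\ \le\ \log\mathcal N\ \le\ O\bigl((\sqrt n/M^3)\log n\bigr).
$$

The upper bound counts well-separated solutions. It does not bound the number of turning points, since oscillations may be arbitrarily small. Also, the hard games have many more rows than columns, and our results do not determine the typical behavior on the random square instances tested in [3].
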